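# The Width Cost of Feature Learning in Normalized Spaces with Different Scale Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is classified correctly once one decision score exceeds the others, whereas feature learning asks every class to be compact and far from the rest. Recent work distinguishes these tasks by training speed, treating the features as free variables. We prove that actual networks face a gap that no training method can close, and we determine its size. We study one-hidden-layer ReLU networks with normalized outputs, unrestricted weights and any feature dimension, on an explicit $K$-class task in dimension $2n$. Polynomial width suffices for perfect classification. The least width that makes the cross-entropy (CE) or binary cross-entropy (BCE) loss small on every sample, at scale factor $\gamma$ and with equal classifier biases, is $n^{\Theta(1+K/\sqrt\gamma)}$. For $K\ge3$, the least width for neural collapse with accuracy $\varepsilon$ is $n^{\Theta(K\log(1/\delta)\log(1/\varepsilon))}$, where $\delta$ is the relative gap between classes. Finally, for fixed $K\ge3$ and $\varepsilon$, every task that a shallow network classifies with margin $\rho$ can be collapsed at the same depth with size $\exp(O(\log^2(1/\rho)))$. This bound is optimal. Without normalization, the size can be exponential in a power of $1/\rho$.

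## 1 Introduction

Features for face recognition and retrieval are usually obtained by training a classifier. The features and classifier vectors are normalized, and their cosines are multiplied by a scale factor $\gamma$ before entering the loss. This practice presumes that a network able to classify the data is also able to represent it well.

Li et al. (2026) ask whether classification and feature learning are equivalent in normalized spaces of different sizes. They show that the normalized CE and BCE losses are both minimized at neural collapse (NC), and they argue that a large $\gamma$ slows the approach to this minimum. Their analysis uses the unconstrained feature model (UFM), in which every configuration of features is available at no cost. It therefore leaves open whether a better optimizer would remove the difference.

In this paper, the features must be computed by a network. The main contributions are as follows.

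- We find the trade-off between the scale factor and the width. On an explicit task, a small CE or BCE loss needs width $n^{\Theta(1+K/\sqrt\gamma)}$. Free features need only $\gamma$ of order $\log K$, but a shallow network of polynomial width needs $\gamma$ of order $K^2$.
- We determine the width needed for NC on this task, up to a constant factor in the exponent. It can be superpolynomial for three classes and nearly exponential in $n$ for many classes. Classification at the same depth has polynomial cost throughout.
- We determine the worst-case cost of NC over all tasks with a given margin and a fixed number of classes. It is quasi-polynomial with feature normalization and exponential without it.

The lower bounds share one argument. We show that the average of a network over a level set of the task follows a holomorphic curve whose complexity is logarithmic in the width, however large the weights are.

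## 2 Related Works

**Neural collapse.** NC was discovered by Papyan et al. (2020). In the normalized UFM, it describes the minimizers of CE (Lu and Steinerberger, 2022; Yaras et al., 2022) and BCE (Li et al., 2026). Two works on shallow networks are closest to our question. E and Wojtowytsch (2020) give examples in which gradient descent misses NC although the network can express it. Hong and Ling (2024) show that exact collapse of the first hidden layer can be impossible at every width, and that one more layer suffices when the width grows with the sample size. These works do not give a superpolynomial width lower bound for approximate collapse, or a dependence of width on $\gamma$.

**Scale factor.** Wang et al. (2017, 2018) show that a small loss requires $\gamma$ of order at least $\log K$. This restriction comes from the sphere alone and does not involve the feature extractor.

**Lower bounds for shallow networks.** Eldan and Shamir (2016), Daniely (2017) and Safran et al. (2024) prove exponential lower bounds for approximating a prescribed function. Like Daniely's target, our task depends on one quadratic form. Their results do not apply directly to normalized features, because the feature norm is arbitrary and there is no prescribed function to approximate. Averaging over the symmetries of a task goes back to Minsky and Papert (1969).

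**Rational approximation.** Our NC constructions use the approximation of the sign function by Newman (1964), with denominators cleared as in Beigel et al. (1995). Klivans and Servedio (2008) and Beygelzimer et al. (2019) use this method to obtain quasi-polynomial bounds for intersections of halfspaces and for one-versus-rest separation of linear multiclass problems. Theorem 4(a) adapts their idea to networks and NC. Related Boolean lower bounds are due to Sherstov (2013) and Bun et al. (2021).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants hidden by $O$ and $\Theta$ are also absolute.

### 3.1 Networks and Losses

A *network of width $m$* is a map

$$v(x)=\sum_{j=1}^m a_j\,(u_j^\top x+\beta_j)_+,\qquad a_j\in\mathbb R^d,$$

where $d$ is arbitrary. Its *path norm* is $\sum_j|a_j|(|u_j|+|\beta_j|)$. We require $v\ne0$ on the data, and the feature vector is $h=v/|v|$.

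Unit classifier vectors $w_1,\dots,w_K$ and biases $b_1,\dots,b_K$ give decision scores $z_j=\gamma w_j^\top h-b_j$. For a sample of class $k$,

$$\mathcal L_{\rm ce}=\log\Big(1+\sum_{j\ne k}e^{z_j-z_k}\Big),\qquad 
\mathcal L_{\rm bce}=\log(1+e^{-z_k})+\sum_{j\neq k}\log(1+e^{z_j}).$$

Expanding $e^{\mathcal L_{\rm bce}}$ shows that $\mathcal L_{\rm ce}\le\mathcal L_{\rm bce}$.

### 3.2 Classification and Feature Learning

We compare three requirements, each imposed on every sample. Here $k$ is the class of the sample.

- The network **classifies** if, for some classifier vectors, $w_k^\top h>w_j^\top h$ for all $j\neq k$.
- It **fits** CE or BCE **at scale $\gamma$** if, for some classifier vectors and equal biases, that loss is at most $1/2$.
- It is **$\varepsilon$-collapsed** if $|h-w_k|\le\varepsilon$ for some unit vectors with $w_i^\top w_j=-1/(K-1)$ for $i\ne j$. Such vectors form a simplex equiangular tight frame (ETF).

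The biases are equal at all minimizers found by Li et al. (2026). Theorem 1 also treats unequal biases.

### 3.3 The Task

For nonzero $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, put

$$s(x)=\frac{|x'|^2-|x''|^2}{|x|^2},\qquad t(x)=K\sqrt n\,s(x).$$

The $k$-th class is

$$\mathcal X_k=\{x\ne0:\ t(x)\in I_k\},\qquad I_k=[k-1+\delta,\;k-\delta],$$

and $\mathcal X=\bigcup_{k=1}^K\mathcal X_k$. The label grades how much more energy the first half of the input has than the second. For Gaussian input, $\sqrt n\,s(x)$ is approximately standard normal, so each class has probability of order $1/K$.

Throughout, $n$ exceeds an absolute constant, $2\le K\le n/\log^4n$, and $1/n\le\delta\le1/8$.

## 4 Main Theoretical Results

### 4.1 Width and the Scale Factor

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for $\delta=1/8$ and $\gamma\ge C_0\log K$. The least width that fits CE on $\mathcal X$ at scale $\gamma$, and the least width that fits BCE, are both*

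$$n^{\Theta(1+K/\sqrt\gamma)}.$$

*If unequal classifier biases are allowed, the width is still at least $n^{c(1+K/\gamma^2)}$.*

*Proof.* See Appendix A.3. ∎

A condition on $\gamma$ of this order is necessary, since $\mathcal L_{\rm ce}\geq\log(1+(K-1)e^{-2\gamma})$ for any features and equal biases.

### 4.2 Width of Neural Collapse

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $K\ge3$ and $1/n\le\varepsilon\le\varepsilon_0$, the least width of an $\varepsilon$-collapsed network on $\mathcal X$ is*

$$n^{\Theta(K\log(1/\delta)\log(1/\varepsilon))}.$$

*In contrast, width $n^{O(1)}$ suffices to classify $\mathcal X$. With two hidden layers, width $n^{O(1)}$ suffices for exact collapse.*

*Proof.* See Appendix A.4. ∎

For $K=2$ there is no gap on any task, because normalizing the scalar network $(w_1-w_2)^\top v$ turns a classifier into an exactly collapsed network. For $K=3$, $\delta=1/n$ and fixed $\varepsilon$, collapse already costs $n^{\Theta(\log n)}$.

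The lower bounds do not depend on having infinitely many samples, and the first has a version for mean losses.

**Corollary 3.** *Assume the hypotheses of the corresponding theorem.*

*(a) There is a finite training set in $\mathcal X$ on which fitting at scale $\gamma$ needs width at least $n^{cK/\sqrt\gamma-2}$. There is also one on which $\varepsilon$-collapse needs width at least $n^{cK\log(1/\delta)\log(1/\varepsilon)-2}$.*

*(b) Let $\mathbb E^{(k)}$ average over unit vectors $x$ with $t(x)$ uniform in $I_k$ and with independent uniform directions of $x'$ and $x''$. Suppose a network has no hidden biases, the classifier biases are equal, and $\mathbb E^{(k)}[|v|\mathcal L_{\rm ce}]\le\frac12\mathbb E^{(k)}|v|$ for all $k$. Then its width is at least $n^{cK/\sqrt\gamma-2}$.*

*Proof.* See Appendix A.5. ∎

### 4.3 Arbitrary Tasks

Let $\mathcal S$ be any labeled subset of a Euclidean unit ball, in any dimension. We say that it has *margin $\rho$* if there are scalar networks $g_1,\dots,g_K$ of path norm at most one with $g_k-g_j\ge\rho$ on class $k$ for all $j\ne k$. The *size* of $v$ is the larger of its width and its path norm divided by $\inf_{\mathcal S}|v|$.

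**Theorem 4.** *(a) Let $\rho,\varepsilon\in(0,1/2]$. Every task with margin $\rho$ has an $\varepsilon$-collapsed network of size at most*

$$\exp\big(CK^2\log^2(1/\rho)\log(K/\varepsilon)\big).$$

*(b) Let $\rho$ be sufficiently small, $3\le K\le\rho^{-c}$ and $\rho^c\le\varepsilon\le\varepsilon_0$. There is a task with margin $\rho$ on which every $\varepsilon$-collapsed network has size at least*

$$\exp\big(cK\log^2(1/\rho)\log(1/\varepsilon)\big).$$

*(c) On that task, collapse without normalization, meaning $|v-w_k|\le\varepsilon$ on class $k$ for a simplex ETF, needs path norm at least $\exp(\rho^{-c})$.*

*Proof.* See Appendix A.6. ∎

These results have three consequences for shallow networks.

1. **A large scale factor substitutes for width.** For $\gamma$ below $K^2$, the logarithm of the necessary width is of order $(K/\sqrt\gamma)\log n$.
2. **Perfect accuracy does not imply that collapse is attainable.** For a superpolynomially wide range of widths, the architecture classifies every sample but none of its parameter settings is close to NC.
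3. **Normalization adds expressive power.** Division by $|v|$ lets a network imitate rational functions. This lowers the worst-case cost of collapse from exponential to quasi-polynomial.

## 5 Discussion, Limitation, and Future Work

**Depth.** The lower bounds concern one hidden layer, and a second hidden layer removes the gap on our task. We do not know whether a similar gap exists at every depth.

**Mean losses.** Our requirements hold sample by sample, as do the threshold conditions of Li et al. (2026). Corollary 3(b) allows exceptions, but weights each sample by its feature norm. We prove no bound for the unweighted mean when that norm varies without limit. We also do not bound the size of the training sets in Corollary 3(a).

**Domain and biases.** The set $\mathcal X$ is a cone, so Theorems 1 and 2 also hold on its unit sphere for networks without hidden biases. With hidden biases on a bounded shell, our lower bounds count the weights as well as the width. The exact exponent for unequal classifier biases and the dependence on $K$ in Theorem 4 remain open.

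## 6 Conclusions

Classification and feature learning in normalized spaces differ in the capacity they require. For one-hidden-layer networks, we have determined this capacity up to constants in the exponent, in terms of both the scale factor and the accuracy of collapse. The resulting gap holds for every optimizer and every training time.

## Appendix A Proof of Theorems

### A.1 Basics

For a holomorphic map $F\not\equiv0$ into $\mathbb C^d$, the function $\log|F|$ is subharmonic. Let $\mu_F=\frac1{2\pi}\Delta\log|F|$ be its Riesz measure. For $d=1$, it counts zeros.

We use the following standard facts on a disc (Ransford, 1995).

- If $F$ is holomorphic near the closed disc, then $\log|F|$ is the Poisson integral of its boundary values minus the Green potential of $\mu_F$. At the center, this is Jensen's formula.
- A nonnegative superharmonic function is a positive mixture of Green functions and Poisson kernels.

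**Lemma 5.** *Let $\mathbb D$ be a disc of radius $\ell$ with real center. Let $F\not\equiv0$ be holomorphic near $\overline{\mathbb D}$ and real on the real axis. Multiplying $F$ by a scalar holomorphic function that is positive on $\mathbb D\cap\mathbb R$ gives a map $f$ with*

$$|f|\le1\ \text{ on }\mathbb D,\qquad \int_{\mathbb D\cap\mathbb R}\log\frac1{|f|}\le C\ell\,\mu_F(\mathbb D).$$

*Proof.* Write $\log|F|=H-U$, with $H$ harmonic and $U$ the Green potential. Since $H$ is symmetric about the real axis, it has a conjugate $\tilde H$ that vanishes there. Take $f=e^{-H-i\tilde H}F$, so that $|f|=e^{-U}$. Each Green function has integral at most $C\ell$ over the diameter. ∎

The next lemma is a local form of the integral estimate of Newman (1964).

**Lemma 6.** *If $U\ge0$ is superharmonic on the unit disc, then*

$$\int_0^{1/2}|U(\tau)-U(-\tau)|\,\frac{d\tau}\tau\le C\int_{1/4}^{1/2}U(\tau)\,d\tau .$$

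*Proof.* It suffices to treat Poisson kernels and Green functions. If $U$ is harmonic on $|z|<3/4$, Harnack's inequality bounds its gradient on $|z|\le1/2$ by a constant times its minimum there, which proves the claim.

Otherwise $U(z)=\log|1-\bar\zeta z|-\log|z-\zeta|$ with $|\zeta|<3/4$. The right side is then at least $c$, and the first term of $U$ is Lipschitz. The second term contributes at most

$$\int_0^\infty\log\frac{\tau+|\zeta|}{|\tau-|\zeta||}\,\frac{d\tau}{\tau}\le\frac{\pi^2}2.\qquad∎$$

**Lemma 7.** *For each $A\ge1$ there is $C_A$ with the following property. Let $p:\mathbb R\to\mathbb R^d$ be a polynomial of degree at most $D$, where $D\ge1$, with $|p|\le n^{AD}$ on $[0,K]$. Some network without hidden biases, of width and path norm at most $n^{C_AD}$, satisfies*

$$\big|v(x)-|x|\,p(t(x))\big|\le n^{-AD}|x|\qquad\text{whenever }t(x)\in[0,K].$$

*Proof.* Take nodes $\sigma_j=j/L$ for $0\le j\le L$. Let $\omega_{ij}$ be the coefficient of $\sigma^i$ in the $j$-th Lagrange basis polynomial. Then

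$$\sum_j|\omega_{ij}|\le\sum_j\frac{2^LL^L}{j!(L-j)!}\le(4e)^L .$$

Applying this with $L=D$ shows that $p(K\sqrt n\,s)=\sum_{i\le D}p_is^i$ with $|p_i|\le n^{(A+1)D}$.

Now let $L\ge D$. For $i\le D$ and $|s|\le n^{-1/2}$, the binomial series gives

$$\Big|\sum_j\omega_{ij}\sqrt{1+\sigma_js}-\binom{1/2}{i}s^i\Big|\le2\Big(\frac{4e}{\sqrt n}\Big)^L.$$

Since $|\binom{1/2}i|\ge c(i+1)^{-3/2}$, we may take $L$ to be a large multiple of $D$, depending on $A$. Then $|x|p(t(x))$ is within half the allowed error of a combination of the functions

$$|x|\sqrt{1+\sigma_js(x)}=\big|\big(\sqrt{1+\sigma_j}\,x',\sqrt{1-\sigma_j}\,x''\big)\big|,$$

whose coefficients have total norm at most $n^{C'_AD}$.

For $0<\eta<1/2$, there are at most $Cn\eta^{-3}$ unit vectors $y_l\in\mathbb R^{2n}$ and a number $a\le C\sqrt n$ such that the average of $a|y_l^\top x|$ is within $\eta|x|$ of $|x|$ for all $x$. This is the standard embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977). Each absolute value uses two neurons. Taking $\eta=n^{-(A+C'_A+1)D}$ finishes the proof. ∎

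Finally, for $0<\delta\le1/2$ and an integer $r\ge1$, define the Newman-type polynomial

$$R(\tau)=\prod_{l=0}^{\lceil\log_2(1/\delta)\rceil}(\tau+2^{-l})^{2r}\ge0.$$

For $\tau\geq0$, each factor is at least as large at $\tau$ as at $-\tau$. For $\tau\in[\delta,1]$, some $2^{-l}$ lies in $[\tau/2,\tau]$. Hence

$$\frac{R(-\tau)}{R(\tau)}\le9^{-r}\quad(\delta\le\tau\le1),\qquad
\frac{R(-\tau)}{R(\tau)}\le\Big(\frac{\tau-1}{\tau+1}\Big)^2\quad(\tau\ge1).\tag{1}$$

### A.2 From Networks to Holomorphic Curves

A *gated function with $M$ gates* is a map

$$V(X)=\sum_{j=1}^M\operatorname{sign}(\theta_j^\top X)\,A_jX,\qquad X=(x,x_0)\in\mathbb R^{2n+1},$$

where the $A_j$ are matrices and the $\theta_j$ are pairwise nonparallel unit vectors. A network of width $m$ gives the gated function $V(X)=|x_0|\,v(x/x_0)$, with $M\le m+1$. Indeed, for $\theta=(u,\beta)$,

$$|x_0|\,(u^\top x/x_0+\beta)_+=\tfrac12\big(\operatorname{sign}(\theta^\top X)+\operatorname{sign}(x_0)\big)\theta^\top X,$$

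and parallel gates can be merged. The points $x$ and $x/x_0$ have the same class.

A *test function* is an even, positively $1$-homogeneous function $\Phi$ that is $C^2$ away from the origin. Let $\|\Phi\|$ be the maximum of $|\nabla\Phi|+\|\nabla^2\Phi\|$ on the unit sphere. Define

$$\Lambda_\Phi(V)=\sum_jA_j\nabla\Phi(\theta_j),\qquad\|V\|_*=\sup_{\|\Phi\|\le1}|\Lambda_\Phi(V)|.$$

Replacing $(\theta_j,A_j)$ by $(-\theta_j,-A_j)$ changes neither $V$ nor $\Lambda_\Phi(V)$.

The next lemma removes the need for a bound on the weights. It shows that any cancellation among gates that makes $V$ small also makes $\|V\|_*$ small.

**Lemma 8.** *Let $P$ be a standard Gaussian $(2n+1)\times2$ matrix and let $0<\alpha<1$. With probability at least $1-\alpha$,*

$$\int_{S^1}|V(P\xi)|\,d\xi\ge c\,(\alpha/M^2)^8\,\|V\|_* .$$

*Proof.* Choose $\Phi$ with $\|\Phi\|\le1$ and a unit vector $e$ with $e^\top\Lambda_\Phi(V)\ge\|V\|_*/2$. Replace $V$ by $e^\top V$ and regard the $A_j$ as vectors. Write $P=\sqrt{1-\kappa^2}\,P_0+\kappa P_1$, where $P_0,P_1$ are independent standard Gaussian matrices and $\kappa=c\alpha/M^2$.

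*Step 1: summation by parts.* Depending on $P_0$ only, change signs and relabel the gates so that $P_0^\top\theta_1,\dots,P_0^\top\theta_M$ are in counterclockwise order within a half turn. Put $\theta_{M+1}=-\theta_1$ and

$$B_i=\sum_{j\le i}A_j-\sum_{j>i}A_j,\qquad y_i=\nabla\Phi(\theta_i)-\nabla\Phi(\theta_{i+1}).$$

Since $\nabla\Phi$ is odd, telescoping gives

$$\sum_{i=1}^MB_i^\top y_i=2\Lambda_\Phi(V).\tag2$$

Let $r_i$ be the spherical distance from $\theta_i$ to $\theta_{i+1}$. Integrating $\nabla^2\Phi$ along a shortest arc gives $|y_i|\le r_i$. Homogeneity gives $\nabla^2\Phi(\theta)\theta=0$, so the same integration gives $|\theta_i^\top y_i|\le r_i^2$. If $B_i^\perp$ is the component of $B_i$ orthogonal to $\theta_i$, then

$$|B_i^\top y_i|\le r_i|B_i^\perp|+r_i^2|B_i|.\tag3$$

*Step 2: three likely events.* The following statements hold together except with probability $CM^2\kappa\le\alpha$.

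(i) *The vectors $P^\top\theta_j$ are also in counterclockwise order within a half turn.* This property is determined by the signs of $\det(P^\top\theta_i,P^\top\theta_j)$. Pass from $P_0$ to $P$ one column at a time. The determinant is linear in that column, so each step changes its sign with probability $\arcsin(\kappa)/\pi$.

(ii) *If $\theta,\theta'\in\{\pm\theta_j\}$ have spherical distance $r$, the angle between $P^\top\theta$ and $P^\top\theta'$ is at least $c\kappa^3r$.* First let $r\le\pi/2$. The determinant of the two vectors is $\sin r$ times a standard $2\times2$ Gaussian determinant, which has bounded density. Except with probability $C\kappa$, it has absolute value at least $\kappa\sin r$ and both vectors have length at most $1/\kappa$. For $\pi/2<r<\pi$, replacing $\theta'$ by its normalized component orthogonal to $\theta$ can only decrease the projected angle, so the first case applies. The case $r=\pi$ is immediate.

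(iii) *Let $\xi_i$ be the unit vector obtained by turning $P^\top\theta_i$ clockwise through a right angle. Then $|P^\top B_i|\ge\kappa^2|B_i|$ and $|B_i^\top P\xi_i|\ge\kappa^2|B_i^\perp|$.* Condition on $P_0$, which fixes $B_i$. Each coordinate of $P^\top B_i$ is then Gaussian with standard deviation $\kappa|B_i|$. Condition further on $P_1^\top\theta_i$, which fixes $\xi_i$. Then $B_i^\top P\xi_i=(B_i^\perp)^\top P\xi_i$ is Gaussian with standard deviation $\kappa|B_i^\perp|$. So each inequality fails with probability at most $\kappa$.

*Step 3: integration.* By (i), the arcs $\Gamma_i$ from $\xi_i$ to $\xi_{i+1}$ partition a half circle, and $V(P\xi)=B_i^\top P\xi$ inside $\Gamma_i$. By (ii), $\Gamma_i$ has length at least $c\kappa^3r_i$.

On an arc of length $\psi\le\pi$ starting at $\xi$, any linear form $f$ satisfies $\int|f|\ge c(\psi|f(\xi)|+\psi^2\|f\|)$. By (iii) and (3),

$$\int_{\Gamma_i}|V(P\xi)|\,d\xi\ge c\kappa^8|B_i^\top y_i|.$$

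Sum over $i$ and apply (2). ∎

We now average over level sets. Let $g\sim N(0,I_n)$, $Z\sim N(0,1)$ and a Haar orthogonal matrix $Q$ be independent, and put

$$X_s=\big(\sqrt{1+s}\,g,\ \sqrt{1-s}\,Qg,\ Z\big).$$

Its first $2n$ coordinates satisfy $s(x)=s$. Fix $\lambda\in[1/n,1/2]$. For $t\in[\lambda,K-\lambda]$, let $\mathbb E_t$ average over $X_s$ with $K\sqrt n\,s$ uniform in $[t-\lambda,t+\lambda]$. Define

$$\bar v(t)=\mathbb E_tV,\qquad N(t)=\mathbb E_t|V| .$$

**Lemma 9.** *There is $c_1>0$ such that the following holds for $M\le e^{c_1n}$. There is a map $F$, holomorphic near $\{|z|\le K\sqrt n/20\}$ and real on the real axis, such that for all such $z$ and all $t\in[\lambda,K-\lambda]$,*

$$|F(z)|\le(Mn)^CN(t),\qquad|F(t)-\bar v(t)|\le e^{-c_1n}N(t).\tag4$$

*If $|F(t_0)|\ge n^{-3}N(t_0)>0$ for some $t_0$, then*

$$\mu_F(\{|z|\le2K\})\le C\,\frac{\log(Mn)}{\log n}.\tag5$$

*Proof. Step 1: a lower bound for $N(t)$.* Put $s_0=t/(K\sqrt n)$ and $\omega=\lambda/(K\sqrt n)\ge n^{-3}$. Let $W'$ and $W''$ be the $2\times2$ Gram matrices of the two $n\times2$ blocks of $P$. They are independent, with Wishart density proportional to $(\det W)^{(n-3)/2}e^{-\operatorname{tr}W/2}$. This density is at least $cn^{-3/2}$ on $\|W-nI\|\le10\sqrt n$. Hence, with probability at least $n^{-C}$,

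$$\|W''-nI\|\le\sqrt n\qquad\text{and}\qquad\Big\|W'-\frac{1+s_0}{1-s_0}W''\Big\|\le\frac{\omega n}4 .$$

On this event, every point $P\xi$ satisfies $|s-s_0|\le\omega$.

Apply Lemma 8 with $\alpha$ equal to half this probability. Each $P\xi$ is a standard Gaussian vector. So, for standard Gaussian $X$,

$$\mathbb E\big[|V(X)|\,;\ |s(x)-s_0|\le\omega\big]\ge(Mn)^{-C}\|V\|_* .$$

Under both the Gaussian law and $\mathbb E_t$, the variables $s$, $|x|^2$, $x_0$ and the two directions are independent. Only the laws of the first two differ. The Gaussian density of $s$ is at most $C\sqrt n$. The laws of $|x|^2$ are $\chi^2_{2n}$ and $2\chi^2_n$, whose density ratio is at most $(2n/e)^{n/2}\Gamma(n/2)/\Gamma(n)\le C$. Therefore

$$N(t)\ge(Mn)^{-C}\|V\|_*.\tag6$$

*Step 2: analytic continuation.* Let $\Phi_s(\theta)=\mathbb E|\theta^\top X_s|$. Its gradient is $\mathbb E[\operatorname{sign}(\theta^\top X_s)X_s]$, so $\mathbb EV(X_s)=\Lambda_{\Phi_s}(V)$. For $\theta=(u',u'',\beta)$, put

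$$S=(1+s)|u'|^2+(1-s)|u''|^2+\beta^2,\qquad Y=\frac{4(1-s^2)|u'|^2|u''|^2}{S^2}.$$

Given $Q$, the variable $\theta^\top X_s$ is Gaussian with variance $S(1+\sqrt Y\zeta)$. Here $\zeta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^n$. Thus

$$\Phi_s(\theta)=\sqrt{2S/\pi}\ \mathbb E\,H(Y\zeta^2),\qquad H(y)=\sum_{i\ge0}\binom{1/2}{2i}y^i .$$

The function $H$ is holomorphic and bounded on the unit disc. So its first two derivatives are at most $C(1-|y|)^{-2}$.

Split $\Phi_s=\Phi_s^{(1)}+\Phi_s^{(2)}$ according to whether $|\zeta|\le1/2$ or $|\zeta|>1/2$.

- For complex $|s|\le1/10$ and $|\theta|=1$, we have $|S-1|\le1/10$ and $|Y|\le5/4$. Hence $\Phi^{(1)}_s$ is holomorphic in $s$, and its real and imaginary parts are test functions of norm at most $C$.
- For real $|s|\le1/10$, we have $0\le Y\le1$. Since $\zeta$ has density proportional to $(1-\zeta^2)^{(n-3)/2}$,
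$$\|\Phi_s^{(2)}\|\le C\,\mathbb E\big[(1-\zeta^2)^{-2};\ |\zeta|>1/2\big]\le e^{-cn}.$$

Define $F(z)$ as the average of $\Lambda_{\Phi^{(1)}_s}(V)$ over $s=(z+\tau)/(K\sqrt n)$, with $\tau$ uniform in $[-\lambda,\lambda]$. Then $|F|\le C\|V\|_*$ and $|F(t)-\bar v(t)|\le e^{-cn}\|V\|_*$. Together with (6), this gives (4) for small $c_1$.

*Step 3: counting.* Apply Jensen's formula at $t_0$ with radius $K\sqrt n/30$. Every point of $\{|z|\le2K\}$ is within $3K$ of $t_0$, so

$$\mu_F(\{|z|\le2K\})\,\log(\sqrt n/90)\le\log\big((Mn)^Cn^3\big).$$

This proves (5). ∎

In the lower bounds we may assume $M\le e^{c_1n}$. Otherwise they hold already, because $K\log^3n\le n/\log n$.

### A.3 Proof of Theorem 1

Since $\mathcal L_{\rm ce}\le\mathcal L_{\rm bce}$, it suffices to prove the lower bounds for CE and the upper bound for BCE. Put $t_k=k-1/2$.

**Lower bounds.** First, $m\ge n$. Otherwise $v$ is constant along some nonzero direction $(y,0)$. Moving from $\mathcal X_1$ in this direction sends $s$ to $1$, so it passes through $\mathcal X_2$, which is impossible. We may therefore assume $\gamma\le K^2$.

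A loss of at most $1/2$ on class $k$ forces $z_k-z_j\ge2/5$. With $\nu=2/(5\gamma)$, this reads

$$(w_k-w_j)^\top V\ge\Big(\nu+\frac{b_k-b_j}\gamma\Big)|V|\qquad\text{on class }k.\tag7$$

Apply Lemma 9 with $\lambda=3/8$, so that $\mathbb E_{t_k}$ averages over class $k$. Put $q_k=F(t_k)/N(t_k)$. Averaging (7) and using (4) gives

$$|q_k|\le2,\qquad(w_k-w_j)^\top q_k\ge\frac\nu2+\frac{b_k-b_j}\gamma .\tag8$$

Adding the inequalities for $(k,j)$ and $(j,k)$ shows that $|q_k-q_j|\ge\nu/2$. Some $|q_k|$ is therefore at least $\nu/4\ge n^{-3}$, and (5) applies. Thus $\mu_F(\{|z|\le2K\})\le D$ for a positive integer $D\le C\log(Mn)/\log n$.

Put $\ell=K/(2D)$. There are $D$ disjoint open discs of radius $\ell$ whose diameters lie in $[0,K]$. One of them has $\mu_F$-mass at most one. Let $f$ be given by Lemma 5 on this disc.

The integral bound gives a point in the middle half of the diameter where $|f|\ge c$. By Cauchy's estimates, there is an interval $J$ of length $c\ell$ around that point on which

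$$|f|\ge c,\qquad|f'|\le C/\ell,\qquad|f''|\le C/\ell^2 .\tag9$$

If $\ell$ is below a large constant, then $D\ge cK$, which suffices. Otherwise $J$ contains between $c\ell$ and $C\ell$ consecutive points $t_k$.

*Equal biases.* For $t_k\in J$, the vector $q_k$ is a positive multiple of $f(t_k)$. So (8) and (9) give $(w_k-w_j)^\top f(t_k)\ge c\nu$. With $\Delta_k=f(t_{k+1})-f(t_k)$, it follows that $(w_{k+1}-w_k)^\top\Delta_k\ge c\nu$. Summing by parts over $J$,

$$c\ell\nu\le\sum_k(w_{k+1}-w_k)^\top\Delta_k\le2\max_k|\Delta_k|+\sum_k|\Delta_{k+1}-\Delta_k|\le\frac C\ell .$$

Hence $\ell\le C\sqrt\gamma$, that is, $D\ge cK/\sqrt\gamma$.

*Unequal biases.* Either $\ell\le C/\nu$, or $J$ contains $\lceil8/\nu\rceil+1$ consecutive points $t_k$. In the second case, two of them satisfy $\big||q_k|-|q_j|\big|\le\nu/4$. By (9), the directions of $q_k$ and $q_j$ differ by at most $C/(\nu\ell)$. Thus $\nu/2\le\nu/4+C/(\nu\ell)$. In both cases $\ell\le C\gamma^2$, so $D\ge cK/\gamma^2$.

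Since $m\ge n$, we have $1\le D\le C\log m/\log n$. Both lower bounds follow.

**Upper bound.** Take $D=\lceil C_1K/\sqrt\gamma\rceil$ for a large constant $C_1$. If $C_0$ is large enough, then $D\le K$. Define

$$\phi(t)=2\arctan\frac t{4K},\qquad\eta(t)=D^{-1/2}\big(\cos j\phi(t),\ \sin j\phi(t)\big)_{j=1}^D,\qquad w_k=\eta(t_k).$$

The vector $\eta(t)$ has unit length, and $p(t)=(1+t^2/(16K^2))^D\eta(t)$ is a polynomial of degree at most $2D$. Moreover,

$$w_j^\top\eta(t)=G\big(\phi(t)-\phi(t_j)\big),\qquad G(\phi)=\frac1D\sum_{i=1}^D\cos i\phi .$$

On $[0,K]$ we have $8/(17K)\le\phi'\le1/(2K)$. Put $\phi_0=3/(16K)$ and $\phi_1=5/(17K)$. For $t\in I_k$ and $j\ne k$,

$$|\phi(t)-\phi(t_k)|\le\phi_0,\qquad|j-k|\,\phi_1\le|\phi(t)-\phi(t_j)|\le1/2 .$$

The function $G$ decreases on $[0,\pi/D]$. Since $\phi_0<\frac23\phi_1$, the formula for a difference of cosines gives $G(\phi_0)-G(\phi)\ge cD^2\phi^2$ on $[\phi_1,\pi/D]$. For $\pi/D\le\phi\le1/2$, we have $|G(\phi)|\le1/(D\sin(\phi/2))<0.7$, whereas $G(\phi_1)>0.9$.

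Let $\bar G=(G(\phi_0)+G(\phi_1))/2$. For $t\in I_k$ and $j\ne k$, these estimates give

$$w_k^\top\eta(t)-\bar G\ge\frac{cD^2}{K^2},\qquad\bar G-w_j^\top\eta(t)\ge c\min\Big\{1,\frac{D^2(j-k)^2}{K^2}\Big\}.$$

Lemma 7 gives a network of width $n^{O(D)}$ with $|h(x)-\eta(t(x))|\le n^{-3}$. It satisfies the same inequalities with a smaller $c$. With all biases equal to $\gamma\bar G$,

$$\mathcal L_{\rm bce}\le3\sum_{i\ge1}e^{-cC_1^2i^2}+Ke^{-c\gamma}\le\frac12,$$

once $C_1$ and then $C_0$ are chosen large. ∎

### A.4 Proof of Theorem 2

**Lower bound.** A collapsed network classifies, so $m\ge n$ as before. Collapse means that

$$\big|V-|V|w_k\big|\le\varepsilon|V|\qquad\text{on class }k.\tag{10}$$

Apply Lemma 9 with $\lambda=\delta$. Averaging (10) gives

$$|F(t)/N(t)-w_k|\le2\varepsilon\qquad\text{for }t\in[k-1+2\delta,\ k-2\delta].\tag{11}$$

In particular, (5) applies.

Fix a class boundary $i\in\{1,\dots,K-1\}$, and let $\mathbb D_i$ be the unit disc centered at $i$. Since $K\ge3$, there is a unit vector $e$ with $e^\top w_i=0$ and $e^\top w_{i+1}\ge\sqrt3/2$. Take $f$ from Lemma 5 on $\mathbb D_i$. The functions

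$$U_1=-\log|f|,\qquad U_2=-\log|e^\top f|$$

are nonnegative and superharmonic. For $\tau\in[2\delta,1/2]$, (11) gives

$$(U_2-U_1)(i-\tau)\ge\log\frac1{3\varepsilon},\qquad(U_2-U_1)(i+\tau)\le\log2 .$$

Subtract these inequalities and integrate against $d\tau/\tau$. Lemma 6, applied to $U_1$ and $U_2$, yields

$$\log\frac1{4\delta}\,\log\frac1{6\varepsilon}\le C\int_{1/4}^{1/2}(U_1+U_2)(i+\tau)\,d\tau\le C\big(\mu_F(\mathbb D_i)+1\big).$$

The last step uses $U_2\le U_1+\log2$ on this interval, together with Lemma 5.

For small $\varepsilon_0$, it follows that $\mu_F(\mathbb D_i)\ge c\log(1/\delta)\log(1/\varepsilon)$. No point lies in more than two of the discs. Summing over $i$ and using (5),

$$\frac{\log(Mn)}{\log n}\ge cK\log\frac1\delta\,\log\frac1\varepsilon .\tag{12}$$

Since $m\ge n$, this is the claimed bound.

**Upper bound.** Take $R$ as in (1), with $r=\lceil\log(20/\varepsilon)\rceil$. For a simplex ETF $w_1,\dots,w_K$, put

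$$T_k(t)=\prod_{i=1}^{k-1}R(t-i)\prod_{i=k}^{K-1}R(i-t),\qquad p=\sum_kT_kw_k .$$

The degree of each $T_k$ is $D=O(K\log(1/\delta)\log(1/\varepsilon))$. For $t\in I_k$ and $|j-k|=a\ge1$, (1) gives

$$\frac{T_j(t)}{T_k(t)}\le9^{-r}\prod_{l=1}^{a-1}\Big(\frac l{l+2}\Big)^2=\frac{4\cdot9^{-r}}{a^2(a+1)^2}.$$

Hence $|p/T_k-w_k|\le3\cdot9^{-r}\le\varepsilon/4$ on $I_k$. Also $T_k\ge\delta^D$ on $I_k$, and $|p|\le K^{D+1}$ on $[0,K]$. Lemma 7 now gives an $\varepsilon$-collapsed network of width $n^{O(D)}$.

**Classification and two hidden layers.** Lemma 7 with $D=1$ gives a network $(v_1,v_2)$, of polynomial width and path norm, within $n^{-5}|x|$ of $|x|(1,t(x))$. Consider the scores

$$g_k=kv_2-\tfrac12k(k-1)v_1,\qquad\text{so that}\qquad g_{k+1}-g_k=v_2-kv_1 .\tag{13}$$

On class $k$, the score $g_k$ exceeds all others by at least $\delta|x|/2$. After division by $K^2$, these scores come from unit classifier vectors, padded with a third coordinate in which the feature is zero.

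On class $k$ we also have $v_1>0$ and $k-1<v_2/v_1<k$. A second hidden layer computes

$$\sum_jw_j\Big[(v_2-(j-1)v_1)_+-2\big(v_2-(j-\tfrac12)v_1\big)_++(v_2-jv_1)_+\Big],$$

where the $w_j$ now form a simplex ETF. On class $k$, this is a positive multiple of $w_k$. ∎

### A.5 Proof of Corollary 3

Apart from $m\ge n$, the lower bounds above used only that $V$ is gated, that $N(t)>0$, and that (7) or (10) holds after averaging. From these facts alone they give $Mn\ge n^{cK/\sqrt\gamma}$ and (12). Since $M\le m+1$, these imply the stated bounds.

(a) Fix a sequence that is dense in the interior of $\mathcal X$. Suppose that for every $l$, some network of width $m$ meets the requirement on the first $l$ points. It suffices to find a gated function with at most $m+1$ gates and $N(t)>0$ that satisfies (7) with equal biases, or (10), almost everywhere.

Restricting to the span of the $a_j$ and $w_k$, we may take $d=m+K$. Pass to a subsequence along which the classifier vectors and the gates converge. In the $l$-th gated function, merge all gates that have the same limiting hyperplane into that limiting gate, adding their matrices with the appropriate signs. At any fixed point off the limiting hyperplanes, this leaves the value unchanged for large $l$. In particular, the merged matrices are not all zero, because the network is nonzero on its training points.

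Rescale so that the largest merged matrix has norm one, and pass to a limit $V$. Conditions (7) and (10) are closed and invariant under positive scaling. So $V$ satisfies the relevant condition at $(x,1)$ for each point $x$ of the sequence off the limiting hyperplanes. By continuity on the cells, homogeneity and evenness, it satisfies the condition almost everywhere.

Suppose $N(t)=0$. Then $V$ vanishes almost everywhere on the open set $\{X:|t(x)-t|<\lambda\}$. This set contains the nonzero points of an $n$-dimensional subspace, so it meets every hyperplane through the origin. Across the $j$-th hyperplane, the linear pieces of $V$ differ by $2A_j$. Hence every $A_j$ is zero, a contradiction.

(b) Without hidden biases, $V(X)=v(\operatorname{sign}(x_0)x)$. So $\bar v(t_k)/N(t_k)$ is the mean of $h$ under $\mathbb E^{(k)}$, weighted by $|v|$. The CE loss is convex in $h$, so its value at this mean is at most $1/2$. This gives the averaged form of (7). ∎

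### A.6 Proof of Theorem 4

**Part (a).** Scale each neuron of each $g_k$ so that $|u|+|\beta|=1$. Its input then lies in $[-1,1]$. Extend the ReLU from this interval to a continuous, piecewise linear function of period four. Its Fourier coefficients are $O(l^{-2})$.

Truncating the series gives functions $\tilde g_k$ within $\rho/4$ of $g_k$ on the ball. Each is a sum of terms $a\,e^{i\omega^\top x}$ with $|\omega|\le C/\rho$ and $\sum|a|\le C$. The differences $\tau_{kj}=(\tilde g_k-\tilde g_j)/3$ lie in $[-1,1]$, and $\tau_{kj}\ge\rho/6$ on class $k$.

Take $R$ as in (1), with $\delta=\rho/6$ and $r=\lceil\log(16K/\varepsilon)\rceil$. For a simplex ETF in $\mathbb R^{K-1}$, put

$$\Pi=\prod_{i<j}\big(R(\tau_{ij})+R(\tau_{ji})\big),\qquad p=\Pi\sum_kw_k\prod_{j\ne k}\frac{R(\tau_{kj})}{R(\tau_{kj})+R(\tau_{jk})}.$$

All denominators cancel, so $p$ is a polynomial in the $\tau_{ij}$. Its degree is at most

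$$D=K^2\deg R=O\big(K^2\log(1/\rho)\log(K/\varepsilon)\big).$$

On class $k$, (1) gives $|p/\Pi-w_k|\le2K9^{-r}\le\varepsilon/8$. Also $\Pi\ge(\rho/12)^D$ on the ball.

Multiplying out, each coordinate of $p$ is a trigonometric sum in $x$, with frequencies at most $CD/\rho$ and total coefficient mass at most $C^D$. By Taylor's formula with integral remainder, $\cos(\omega^\top x+\varphi)$ equals, on the ball, an integral of neurons of total path norm at most $C(1+|\omega|^2)$. So each coordinate of $p$ is such an integral, with path norm at most $B=C^D(D/\rho)^2$.

Sampling $m$ neurons from such an integral gives a network of path norm at most $B$, with expected uniform error at most $CB/\sqrt m$ on the ball. This is the sampling argument of Barron (1993). The dimension-free uniform bound follows from symmetrization and the contraction inequality, as in Bach (2017).

Taking $m=\rho^{-CD}$ for each coordinate makes the total error at most $\varepsilon\Pi/8$. The resulting network is $\varepsilon$-collapsed and has size $\rho^{-O(D)}$, as claimed.

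**The task for parts (b) and (c).** Take $\delta=1/n$ and

$$\mathcal S=\mathcal X\cap\{1/2\le|x|\le1\}.$$

By (13), $\mathcal S$ has margin $n^{-C_2}$ for an absolute constant $C_2$. Choose $n=\lfloor\rho^{-1/C_2}\rfloor$. The hypotheses then give $K\le n/\log^4n$ and $\varepsilon\ge1/n$.

We need a version of Lemma 9 on $\mathcal S$. Suppose that $|v|\ge1/2$ on $\mathcal S$ and that $v$ has path norm at most $B$, where $B\ge1$. We may assume $B\le e^{c_2n}$ for a small constant $c_2$, since otherwise both claims hold.

Define $\bar v$ and $N$ as before, with $\lambda=\delta$, but now by averaging $v$ and $|v|$ over

$$x=\frac{(\sqrt{1+s}\,g,\ \sqrt{1-s}\,Qg)}{2\sqrt n},$$

conditioned on $1/2\le|x|\le1$. Removing the conditioning changes $\bar v$ by at most $e^{-cn}B$.

For a unit vector $u$, given $Q$, the variable $u^\top x$ is then Gaussian with variance $q/(4n)$, where

$$q=1+s(|u'|^2-|u''|^2)+2\sqrt{1-s^2}\,|u'||u''|\,\zeta .$$

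Discarding the event $|\zeta|>1/2$ for each neuron changes the mean by at most $e^{-cn}B$. On the remaining event, $|q-1|\le2/3$ for all complex $|s|\le1/10$. Therefore

$$\int_{\mathbb R}\Big(\beta+\frac y{2\sqrt n}\Big)_+\frac{e^{-y^2/(2q)}}{\sqrt{2\pi q}}\,dy$$

is holomorphic in $s$ and bounded by $C(1+|\beta|)$.

Summing over neurons and averaging gives a map $F$ on the disc of Lemma 9, real on the real axis, with

$$|F|\le CB,\qquad|F(t)-\bar v(t)|\le e^{-c_2n}.\tag{14}$$

Moreover, $N(t)\ge1/2$ for every $t$ in the intervals of (11).

**Part (b).** Scale the network so that $\inf_{\mathcal S}|v|=1$. By (14), both (11) and the Jensen bound (5) hold, with $B$ in place of $M$. The argument of Appendix A.4 then gives (12) with $B$ in place of $M$. Since $\delta=1/n$, this says

$$\log B\ge cK\log^2n\,\log(1/\varepsilon),$$

which is the claim.

**Part (c).** Now (14) gives $|F(t)-w_k|\le2\varepsilon$ on $[k-1+2\delta,k-2\delta]$. Put $a=1+2\delta$. Consider the disc of radius $1/2$ centered at $a$, slit along $[a,a+1/2]$.

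The function $\log|F-w_2|$ is subharmonic. It is at most $\log(2\varepsilon)$ on the slit and at most $\log(CB)$ on the circle. At the point $1-2\delta$ it is nonnegative, since $|w_1-w_2|\geq\sqrt2$.

The square-root map shows that the harmonic measure of the circle at this point is $\omega=\frac4\pi\arctan\sqrt{8\delta}\le C/\sqrt n$. Hence

$$0\le(1-\omega)\log(2\varepsilon)+\omega\log(CB).$$

It follows that $\log B\ge c\sqrt n\ge\rho^{-c}$. ∎
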